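# The Number of MDP Solves Needed for Sharpe Ratio Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sharpe ratio of a policy in a Markov decision process (MDP) is its mean reward divided by the steady-state standard deviation. Ma, Liu and Xia (2025) maximize it by solving at most $(|\mathcal D|+1)(2|\mathcal D|+1)$ standard MDPs, where $|\mathcal D|$ is the exponentially large number of policies. We determine how many solves are needed. Let $K$ be the number of distinct positive rewards and $\psi^*$ the optimal ratio. To come within a factor $1+\epsilon$ of $\psi^*$ as $\epsilon\to0$,
$$(1+o(1))\sqrt{\frac{1+\psi^{*2}}{2\epsilon}}\left[(K-1)\operatorname{arsinh}\frac1{\psi^*}+\frac12\ln\Big(1+\frac1{\psi^{*2}}\Big)\right]$$
solves are sufficient and, in the worst case, necessary. The upper bound holds for average and discounted MDPs and depends on no other feature of the model. We also give an exact algorithm with a smaller worst-case bound. It uses $O(1)$ solves on a family where the earlier algorithms use exponentially many. Under the Strong Exponential Time Hypothesis, no algorithm of any kind improves the exponent $1/2$ of $1/\epsilon$.

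## 1. Introduction

A reward-risk ratio ranks decisions without requiring a risk-aversion coefficient. The best-known example is the Sharpe ratio. In an MDP it satisfies no Bellman equation, so dynamic programming (DP) reaches it only through a sequence of standard MDPs with reshaped rewards. The length of that sequence governs the cost of the method.

Sobel (1985) and Huang and Kallenberg (1994) treat the ratio by parametric linear programming. Luo and Pappas (2026) describe exact Pareto fronts of average MDPs. Methods that trace a front pay for its vertices, which can be superpolynomially many (Etessami et al. 2008). Xia (2016) introduces a pseudo mean for variance minimization, and Xia and Ma (2023) use it to solve mean-variance problems with $2|\mathcal D|+1$ standard MDPs. Ma, Liu and Xia (2025), the closest work to ours, place that method inside a Dinkelbach iteration. Their algorithms SRPI and SRPI+ find a globally optimal Sharpe ratio, and they bound the cost of SRPI by $(|\mathcal D|+1)(2|\mathcal D|+1)$ solves. Xia (2026) develops a related approach for the Omega ratio.

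Approximation by a grid of linear problems is also well established. Katoh (1987) uses it for minimum-variance combinatorial problems, and Vavasis (1992) obtains the rate $\epsilon^{-1/2}$ for quadratic programs with one negative eigenvalue. Goyal and Ravi (2013) and Mittal and Schulz (2013) handle low-rank objectives with grids that grow with the numerical range of the data. Brázdil et al. (2017) give additive approximations for variance criteria in MDPs. Thus neither the grid nor the exponent $1/2$ is our invention. We know of no earlier relative-error bound for the Sharpe ratio that is free of the range of the data, and of no matching lower bound.

This paper makes three contributions.

- First, we determine the number of solves needed for relative error $\epsilon$, including the leading constant, for every $K$ and $\psi^*$ (Theorems 2 and 3). For $\psi^*$ bounded away from zero it is $O(K/\sqrt\epsilon)$.
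- Second, we sharpen the exact guarantee of Ma, Liu and Xia under a weaker assumption (Theorem 4). The new bound has optimal dependence on the gap between the best and second-best ratios.
- Third, we show that SRPI and SRPI+ can be exponentially slower than our exact algorithm (Theorem 5), and that direct access to the model is unlikely to improve the exponent (Theorem 6).

Section 2 sets up the problem. Section 3 gives the algorithms and the matching lower bound. Section 4 constructs the hard instances, and Section 5 lists what remains open.

## 2. Problem formulations

### 2.1 Markov decision processes

Consider a finite MDP with $n$ states, $m$ state-action pairs, reward $r$ and transition probabilities $p$. Let $\mathcal D$ be the set of stationary deterministic policies.

In the *average setting*, each $d\in\mathcal D$ induces an ergodic chain $P^d$ with stationary distribution $\pi^d$. In the *discounted setting*, with discount factor $\alpha$ and initial distribution $\mu$, we put $\pi^d=(1-\alpha)\mu(I-\alpha P^d)^{-1}$. The latter is also the stationary distribution of the *restarted* MDP, whose transition probabilities are $\alpha p+(1-\alpha)\mu$.

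In either setting, let $Q=r(s,d(s))$ with $s\sim\pi^d$. For any function $g$, maximizing $\mathbb E^d g(Q)$ is a standard MDP. A *solve* takes $g$ and returns a maximizing $d\in\mathcal D$ together with its law of $Q$. Ties may be broken arbitrarily. An algorithm is *black-box* if it accesses $p$ only through solves. SRPI, SRPI+ and our algorithms are black-box.

### 2.2 Sharpe ratio optimization

Let $\eta^d$ and $\zeta^d$ be the mean and variance of $Q$ under $d$.

**Assumption 1.** Some policy has $\eta^d>0$, and every such policy has $\zeta^d>0$.

The second condition is automatic once the largest risk-free reward has been subtracted from $r$. Assumption 1 follows from the assumptions of Ma, Liu and Xia. They also require every policy to have a ratio above $-\psi^*$, which we do not need.

Put $\psi^d=\eta^d/\sqrt{\zeta^d}$ if $\eta^d>0$. The other policies cannot be optimal, and we assign them $\psi^d=0$. Fix a policy $d^*$ attaining $\psi^*=\max_d\psi^d$. A policy is *$\epsilon$-optimal* if $(1+\epsilon)\psi^d\ge\psi^*$.

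Let $\rho_1<\dots<\rho_K$ be the positive values of $r$, so $K\le m$. For $\psi>0$ define
$$\ell(\psi)=\operatorname{arsinh}\frac1\psi,\qquad \Lambda(\psi)=(K-1)\ell(\psi)+\tfrac12\ln(1+\psi^{-2}),\qquad C(K,\psi)=\sqrt{1+\psi^2}\,\Lambda(\psi).$$
Write $\ell^*=\ell(\psi^*)$ and $W=K(1+\ell^*)$. We have $\cosh^2\ell=1+\psi^{-2}$, $\coth\ell=\sqrt{1+\psi^2}$ and $\max\{1,\ell\}\le\ell\coth\ell\le1+\ell$. Hence
$$\Lambda(\psi)\le K\ell(\psi),\qquad (K-1)\max\{1,\ell^*\}\le C(K,\psi^*)\le W.\tag{1}$$

## 3. Sharpe ratio dynamic programming with the fewest solves

Two obstacles stand in the way of a short sequence of solves.

1. *Nested searches.* SRPI varies both a ratio parameter and a pseudo mean. We use a single parameter and bound the loss from choosing it inexactly.
2. *Range of the parameter.* The rewards may span many orders of magnitude. We confine the best parameter to a set whose logarithmic length is bounded in terms of $K$ and $\psi^*$ alone.

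### 3.1 A one-parameter family of MDPs

For $y>0$, let $\mathcal M(y)$ be the standard MDP that minimizes
$$q^d(y)=\mathbb E^d(Q-y)^2.$$
If $\eta^d>0$, define the *target* of $d$ by $y^d=\mathbb E^dQ^2/\eta^d$, and write $y^*=y^{d^*}$. The case $a=b$ of the next identity is the familiar link between Sharpe ratios and least squares (see Britten-Jones 1999).

**Lemma 1 (Moment identity).** If $\eta^d>0$, then for all real $a,b$,
$$\big(1+(\psi^d)^2\big)\,\mathbb E^d[(Q-a)(Q-b)]=ab+(\psi^d)^2(y^d-a)(y^d-b).\tag{2}$$
For every policy and every $y>0$, we have $q^d(y)\ge y^2/(1+(\psi^d)^2)$.

*Proof of Lemma 1.* With $S=\mathbb E^dQ^2$, both sides of (2) equal $(S/\zeta^d)(S-(a+b)\eta^d+ab)$. Taking $a=b=y$ gives the inequality when $\eta^d>0$. Otherwise $q^d(y)=S-2y\eta^d+y^2\ge y^2$. ∎

**Lemma 2 (Loss from an inexact target).** If $d$ solves $\mathcal M(y)$ and $|y^*/y-1|\le u$, then
$$1+(\psi^d)^2\ge\frac{1+\psi^{*2}}{1+\psi^{*2}u^2}.\tag{3}$$
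In particular, every solution of $\mathcal M(y^*)$ is optimal. If $u=\tanh h$, then
$$\psi^{*2}\le(\psi^d)^2\big[1+(1+\psi^{*2})\sinh^2h\big]\qquad\text{and}\qquad \ell(\psi^d)\le\ell^*+h.\tag{4}$$

*Proof of Lemma 2.* By Lemma 1,
$$\frac{y^2}{1+(\psi^d)^2}\le q^d(y)\le q^{d^*}(y)=\frac{y^2+\psi^{*2}(y^*-y)^2}{1+\psi^{*2}},$$
which gives (3). For $u=\tanh h$, inequality (3) rearranges to the first part of (4). It also rearranges to $\cosh\ell(\psi^d)\le\cosh\ell^*\cosh h$, and the right side is at most $\cosh(\ell^*+h)$. ∎

### 3.2 Location of the optimal target

For $\psi>0$, define
$$Y(\psi)=\Big\{y\in\big[\rho_1,\rho_K(1+\psi^{-2})\big]:\ \psi^2(y-\rho_i)(\rho_{i+1}-y)\le\rho_i\rho_{i+1}\ \text{ for all }i<K\Big\}.$$
The next proof takes expectations of quadratics that have one sign on the support of $Q$, as in Bhatia and Davis (2000).

**Theorem 1 (Target localization).** If $0<\psi\le\psi^*$, then $y^*\in Y(\psi)$. For every $\psi>0$, the set $Y(\psi)$ is a union of at most $K$ closed intervals, and
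$$\int_{Y(\psi)}\frac{dy}{y}\le2\Lambda(\psi).$$

*Proof of Theorem 1.* Since $Q(Q-\rho_1)\ge0$, we have $y^*\ge\rho_1$. Also $y^*=\eta^{d^*}(1+\psi^{*-2})\le\rho_K(1+\psi^{*-2})$. Since $(Q-\rho_i)(Q-\rho_{i+1})\ge0$, identity (2) gives the remaining inequalities of $Y(\psi^*)$. Thus $y^*\in Y(\psi^*)\subseteq Y(\psi)$.

The $i$-th inequality removes at most one open interval, which lies inside $[a,b]=[\rho_i,\rho_{i+1}]$. So there are at most $K$ components.

Write $b/a=e^{2u}$ and $\ell=\ell(\psi)$. If nothing is removed from $[a,b]$, the inequality at the midpoint reads $\sinh u\le1/\psi$, so $u\le\ell$. Otherwise the removed interval $(y_1,y_2)$ satisfies
$$y_1+y_2=a+b,\qquad y_1y_2=ab(1+\psi^{-2}).$$
Writing $y_2/y_1=e^{2w}$, we obtain
$$\cosh u=\frac{a+b}{2\sqrt{ab}}=\cosh w\cosh\ell\le\cosh(w+\ell),$$
so $u-w\le\ell$. In both cases, $Y(\psi)\cap[a,b]$ has logarithmic length at most $2\ell$. The part above $\rho_K$ contributes $\ln(1+\psi^{-2})$. ∎

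### 3.3 Target scanning

Throughout, $\hat\psi$ denotes the largest ratio among the policies returned so far. We use two subroutines, whose arguments are fixed when they are called.

**Scan$(\psi,h)$.** Cover each component of $Y(\psi)$ by as few intervals $[a,ae^{2h}]$ as possible. Solve $\mathcal M(y)$ at the arithmetic midpoint of each interval.

**Refine$(c,\delta)$.** Run Scan$(\hat\psi,h)$ with $\sinh^2h=2\delta/(1+c^2\hat\psi^2)$.

By Theorem 1, a scan uses at most $K+\Lambda(\psi)/h$ solves. If $\psi\le\psi^*$, one midpoint satisfies $|y^*/y-1|\le\tanh h$, so (4) holds for $\hat\psi$ after the scan.

**Algorithm 1 (Target scanning).**

1. Solve $\mathcal M(\rho_1),\dots,\mathcal M(\rho_K)$.
2. If $\hat\psi<1$, run Scan$(1/\sinh 2^j,\,1)$ for $j=1,2,\dots$, until a scan ends with $\hat\psi\ge1/\sinh2^j$.
3. Run Refine$(3,\epsilon^{1/3})$.
4. Run Refine$(1+\epsilon^{1/3},\epsilon)$ and return the best policy found.

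**Theorem 2 (Sufficient number of solves).** Let $0<\epsilon\le1$. In both settings, Algorithm 1 returns an $\epsilon$-optimal policy after at most
$$\frac{C(K,\psi^*)}{\sqrt{2\epsilon}}+60\,W\epsilon^{-1/6}$$
solves. It needs no prior knowledge of $\psi^*$.

*Proof of Theorem 2.* We first show that after Step 1,
$$1+\psi^{*2}\le2(1+\hat\psi^2).\tag{5}$$
This is trivial if $\psi^*\le1$, so let $\psi^*>1$. Theorem 1 leaves two cases. If $y^*\ge\rho_K$, then $y^*/\rho_K-1\le\psi^{*-2}$. If $\rho_i\le y^*\le\rho_{i+1}$, then
$$(y^*/\rho_i-1)(1-y^*/\rho_{i+1})\le\psi^{*-2}.$$
In either case some $k$ has $|y^*/\rho_k-1|\le1/\psi^*$, and (3) gives (5).

Next we show that Step 2 uses at most $6W$ solves and ends with $\psi^*\le3\hat\psi$. If the step is skipped, this follows from (5). Otherwise (5) gives $\psi^{*2}<3$.

A scan with $2^j\ge\ell^*+1$ yields $\ell(\hat\psi)\le\ell^*+1\le2^j$ by (4), and so ends the step. The last index therefore satisfies $2^j\le2(\ell^*+1)$. By (1), scan $j$ uses at most $K(1+2^j)\le\frac32K2^j$ solves, so the total is at most $6W$. The last scan has $1/\sinh2^j\le\hat\psi\le\psi^*$. Thus (4) applies to it and gives
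$$\psi^{*2}\le\hat\psi^2(1+4\sinh^21)<9\hat\psi^2.$$

Now suppose Refine$(c,\delta)$ is called with $\hat\psi=\psi_0$ and $\psi^*\le c\psi_0$. Then $(1+\psi^{*2})\sinh^2h\le2\delta$. By (4), the call ends with $\psi^*\le(1+\delta)\hat\psi$. Applying this to Step 3 and then Step 4 proves $\epsilon$-optimality.

To count the solves in such a call, note that
$$\frac1h\le\coth h=\sqrt{\frac{1+c^2\psi_0^2+2\delta}{2\delta}}\le c(1+\delta)\sqrt{\frac{1+\psi^{*2}}{2\delta}}.$$
Concavity of $\operatorname{arsinh}x$ and $\ln(1+x)$ on $[0,\infty)$ gives $\Lambda(\psi_0)\le\Lambda(\psi^*/c)\le c^2\Lambda(\psi^*)$. With $C=C(K,\psi^*)$, the call therefore uses at most $K+c^3(1+\delta)C/\sqrt{2\delta}$ solves.

The whole algorithm uses at most
$$3K+6W+\frac{54\,C}{\sqrt2}\,\epsilon^{-1/6}+\frac{(1+\epsilon^{1/3})^4\,C}{\sqrt{2\epsilon}}$$
solves. The claim follows from $(1+\epsilon^{1/3})^4\le1+15\epsilon^{1/3}$, $\max\{K,C\}\le W$ and $9+69/\sqrt2<60$. ∎

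**Remark 1 (Running time).** For rational data, $|\ln\psi^*|$ is polynomially bounded in the input length, and each solve is a linear program. Halving $h$ leaves room to round the scanned points to short rationals. The running time is then $\epsilon^{-1/2}$ times a polynomial in the input length and $\log(1/\epsilon)$.

### 3.4 A matching lower bound

The leading term in Theorem 2 cannot be reduced, even by an algorithm that knows $\psi^*$ and submits nonquadratic functions $g$. The proof is an adversary argument. We hide one optimal reward law among the pairwise averages of many candidates, so that each solve can expose only one candidate.

**Theorem 3 (Necessary number of solves).** Let $K\ge1$, $\psi>0$ and $0<\epsilon<1/3$. Suppose a black-box algorithm makes at most $T$ solves and returns an $\epsilon$-optimal policy with probability at least $\theta$ on every average MDP with $K$ positive reward values and $\psi^*=\psi$. Then
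$$T\ge\theta\sqrt{1-3\epsilon}\;\frac{C(K,\psi)}{\sqrt{2\epsilon}}-1.$$
The same holds in the discounted setting for every $\alpha$ sufficiently close to one.

*Proof of Theorem 3.* Define $h>0$ by $\tanh^2h=2\epsilon(1+\epsilon)/(1+\psi^2)$, and let $N=\lceil\Lambda(\psi)/h\rceil$. Then
$$\frac1{h^2}\ge\frac1{\sinh^2h}=\frac{1+\psi^2}{2\epsilon(1+\epsilon)}-1\ge\frac{(1+\psi^2)(1-3\epsilon)}{2\epsilon}.$$
It therefore suffices to prove $T+1\ge\theta N$, and we may assume $N\ge2$.

*Candidate laws.* Put $\rho_i=e^{2(i-1)\ell(\psi)}$. The open interval $(\rho_1,\rho_K(1+\psi^{-2}))$ has logarithmic length $2\Lambda(\psi)>2h(N-1)$. So it contains a geometric progression $y_1,\dots,y_N$ of ratio $e^{2h}$ that avoids the midpoints $(\rho_i+\rho_{i+1})/2$.

Let $\mathcal R=\{-R,0,\rho_1,\dots,\rho_K\}$ with $R$ large. We claim that for each $j$ there is a law $\nu_j$, with full support on $\mathcal R$, whose first two moments are
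$$\frac{\psi^2}{1+\psi^2}\,(y_j,\,y_j^2).\tag{6}$$
It is enough that (6) lie in the interior of the polygon with vertices $(\rho,\rho^2)$, $\rho\in\mathcal R$. By the computation in (2), this means that
$$f(a,b)=ab+\psi^2(y_j-a)(y_j-b)$$
is positive for consecutive $a,b\in\mathcal R$ and negative for $(a,b)=(-R,\rho_K)$.

Positivity for $(-R,0)$ and $(0,\rho_1)$ follows from $y_j>\rho_1$. For $(a,b)=(\rho_i,\rho_{i+1})$ we have $ab=\psi^2(b-a)^2/4$, and hence
$$f(a,b)=\psi^2\big(y_j-(a+b)/2\big)^2>0.$$
Finally, $f(-R,\rho_K)/R\to\psi^2(y_j-\rho_K)-\rho_K<0$ as $R\to\infty$. This proves the claim.

Each $\nu_j$ has Sharpe ratio $\psi$. For $i\ne k$, the ratio $\psi'$ of $\nu_{ik}=(\nu_i+\nu_k)/2$ satisfies
$$1+\psi'^{-2}=(1+\psi^{-2})\Big[1+\Big(\frac{y_i-y_k}{y_i+y_k}\Big)^2\Big]\ge(1+\psi^{-2})(1+\tanh^2h).$$
Therefore $(\psi/\psi')^2\ge1+2\epsilon+2\epsilon^2>(1+\epsilon)^2$.

*The MDPs.* Take $1-\alpha<\min_j\nu_j(\{0\})$. There is an initial state with reward zero, and one absorbing state for each reward in $\mathcal R$. Only the initial state offers a choice. An action with transition law $(\nu-(1-\alpha)\delta_0)/\alpha$ gives $Q$ the law $\nu$, where $\delta_0$ is the point mass at reward zero.

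The actions are the pairs $\{i,k\}$ and the indices $1,\dots,N$. In instance $j$, pair $\{i,k\}$ gives $\nu_{ik}$, index $j$ gives $\nu_j$, and every other index gives $\nu_{12}$. Thus $\psi^*=\psi$, and action $j$ is the only $\epsilon$-optimal policy. The instances differ only in their transition probabilities. Their restarted versions are ergodic and have the same reward laws, which covers the average setting.

*The solver.* Given $g$, let $g_i=\int g\,d\nu_i$. The *default answer* is the first pair maximizing $g_i+g_k$, and it does not depend on $j$. In instance $j$, the solver returns action $j$ if $j$ is the unique maximizer of $g_i$. Otherwise it returns the default answer. That answer is optimal, because some pair $\{i,j\}$ is then at least as good as action $j$.

Fix the algorithm's random choices and give it default answers for up to $T$ solves. At most $T$ indices occur as unique maximizers, and at most one more is output. On every other instance, the true run coincides with this run and fails. For uniformly random $j$, the success probability is thus at most $(T+1)/N$. ∎

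### 3.5 Exact optimization

An MDP has *gap* $\Delta\in(0,1]$ if $\psi^d\le\psi^*/(1+\Delta)$ whenever $(\eta^d,\zeta^d)\ne(\eta^{d^*},\zeta^{d^*})$.

**Theorem 4 (Exact optimum).** In both settings, there is a black-box algorithm that stops with an optimal policy after
$$O\Big(\min\Big\{\frac W{\sqrt\Delta},\ |\mathcal D|,\ \binom m{\lceil n/2\rceil}\Big\}\Big)$$
solves, with an absolute implied constant. The algorithm is not told $\Delta$. The first term is omitted if the MDP has no gap.

*Proof of Theorem 4.* We alternate the solves of two procedures and stop when either one stops. Both use the fact that $q^d-q^{d'}$ is affine in $y$. In particular, a policy that solves $\mathcal M(a)$ and $\mathcal M(b)$ solves $\mathcal M(y)$ throughout $[a,b]$. Also,
$$G(y)=\min_d q^d(y)-y^2=\min_d\mathbb E^d(Q^2-2yQ)$$
is concave and piecewise affine.

*First procedure.* Run Steps 1 and 2 of Algorithm 1 and set $\psi_0=\hat\psi$, so that $\psi_0\le\psi^*\le3\psi_0$. In round $k=1,2,\dots$, put $u=2^{-k}/\sqrt{1+\psi_0^2}$. Divide the components of $Y(\psi_0)$ into as few cells $[a,b]$ with $b/a\le1+u$ as possible, and solve at all endpoints. This takes $O(2^kW)$ solves.

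Then put $\lambda=1/(1+\hat\psi^2)$ and $\Phi(y)=G(y)+(1-\lambda)y^2$. Stop if every cell passes one of two tests:

- (i) the policies returned at $a$ and $b$ have the same mean and variance;
- (ii) $\max\{\Phi(a),\Phi(b)\}\ge(1-\lambda)(b-a)^2$.

Lemma 1 gives $\Phi\ge0$ at all endpoints, and on every cell that passes (i). On a cell that passes (ii), concavity of $G$ gives, for $t\in[0,1]$,
$$\Phi(a+t(b-a))\ge(1-t)\Phi(a)+t\Phi(b)-(1-\lambda)t(1-t)(b-a)^2\ge0.$$
So at termination $\Phi(y^*)\ge0$. Since $q^{d^*}(y^*)=y^{*2}/(1+\psi^{*2})$, this forces $\hat\psi=\psi^*$.

Suppose $4^k\ge18/\Delta$, so that $(1+\psi^{*2})u^2\le\Delta/2$. By (3),
$$(\psi^*/\hat\psi)^2\le1+\frac{(1+\psi^{*2})u^2}{1-u^2}\le1+\Delta,$$
and the gap gives $\hat\psi=\psi^*$. A cell failing (i) has an endpoint $y$ whose policy has ratio at most $\psi_1=\psi^*/(1+\Delta)$. At that endpoint, Lemma 1 gives
$$\Phi(y)\ge(1-\lambda)y^2\,\frac{1-(1+\Delta)^{-2}}{1+\psi_1^2}\ge(1-\lambda)a^2\,\frac{\Delta/2}{1+\psi^{*2}}\ge(1-\lambda)(b-a)^2.$$
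The cell passes (ii). Hence the procedure stops within $O(W/\sqrt\Delta)$ solves.

*Second procedure.* This is the chord method of Eisner and Severance (1976). Maximize the mean once to obtain a ratio $\psi_0>0$. Solve at both ends of $[\rho_1,\rho_K(1+\psi_0^{-2})]$, which contains $y^*$. Whenever there are neighboring solved points $a<b$ such that neither of their policies is optimal at both, solve at the point of $(a,b)$ where the two policies have equal cost. At termination some returned policy solves $\mathcal M(y^*)$, and it is optimal by Lemma 2.

Let $G$ have $N\le|\mathcal D|$ pieces. A new point cannot lie in the interior of a piece whose interior already contains a solved point. If it did, one of its neighbors would lie in that interior and supply the line of the piece. The other neighbor's line would touch $G$ at the new point, so it would be the same line, a contradiction. Every new point is therefore a new breakpoint or the first point inside a piece, and the procedure uses $O(N)$ solves.

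It remains to bound $N$. The linear program of a discounted MDP gives
$$G(y)=\max\Big\{(1-\alpha)\mu v:\ v(s)-\alpha\sum_{s'}p(s'|s,a)v(s')\le r(s,a)^2-2y\,r(s,a)\ \ \forall s,a\Big\}.$$
The average program also has $n$ variables and $m$ constraints once one bias coordinate is fixed to zero. Treating $y$ as a variable gives a polyhedron in $\mathbb R^{n+1}$ with $m$ inequalities.

At a breakpoint $y_0$, choose $\beta$ strictly between the two slopes of $G$. The maximizers of the objective minus $\beta y$ form a nonempty face contained in $\{y=y_0\}$. Different breakpoints give disjoint faces, so $N-1$ is at most the number of minimal faces.

Factor out the lineality space and add one inequality that makes the polyhedron bounded while keeping its vertices. The result is a polytope of dimension $k\le n+1$ with $f\le m+1$ facets. For $k\ge1$, the upper bound theorem (McMullen 1970) bounds its number of vertices by
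$$\binom{f-\lceil k/2\rceil}{\lfloor k/2\rfloor}+\binom{f-\lfloor k/2\rfloor-1}{\lceil k/2\rceil-1}\le2\binom m{\lceil n/2\rceil}.$$
The case $k=0$ is trivial. ∎

The instances in Theorem 3 have gap $\epsilon$, and (1) gives $C(K,\psi^*)\ge W/4$ for $K\ge2$. So for $K\ge2$ and small $\Delta$, the term $W/\sqrt\Delta$ is optimal up to an absolute constant. The term $|\mathcal D|$ is what classical parametric enumeration gives. With $A$ actions per state, the third term is at most $(2eA)^{\lceil n/2\rceil}$, whereas the bound for SRPI is about $2A^{2n}$.

## 4. Hard instances

Both results in this section use one construction. It approximates a parabola by repeatedly folding an interval, an idea we borrow from neural network approximation (Yarotsky 2017). Its transition weights are those of de Casteljau's subdivision of a quadratic curve.

### 4.1 A folding process

Fix integers $B\ge2$ and $L\ge1$. Level $k\in\{0,\dots,L\}$ has nodes $\mathsf E_k,\mathsf I_k,\mathsf O_k$. For $u,v\in[0,1]$, the distribution $D_k(u,v)$ gives them probabilities $(1-u)(1-v)$, $u+v-2uv$ and $uv$. The actions are as follows.

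- At $\mathsf E_{k+1}$, choose an even $j\in\{0,\dots,B\}$ and move by $D_k(j/B,j/B)$.
- At $\mathsf O_{k+1}$, do the same with an odd $j$.
- At $\mathsf I_{k+1}$, choose $j\in\{0,\dots,B-1\}$ and move by $D_k(j/B,(j+1)/B)$.

The process starts from $D_L(\frac12,\frac12)$. The nodes $\mathsf E_0,\mathsf I_0,\mathsf O_0$ are absorbing and carry the marks $(x,z)=(0,0),(\frac12,0),(1,1)$, respectively.

For $t\in[0,1]$, charge the terminal cost $z-2tx+t^2$. A policy with expected mark $(X,Z)$ has expected cost
$$(Z-X^2)+(t-X)^2.\tag{7}$$
Put $\tau_k=\operatorname{dist}(B^kt,2\mathbb Z)$. For $1\le k\le L$, call $j_k=\min\{\lfloor B\tau_{k-1}\rfloor,B-1\}$ the $k$-th *digit* of $t$.

**Lemma 3 (Folding).**

(a) The minimal expected cost is $B^{-2L}(\tau_L-\frac12)^2$.

(b) Delete some, but not all, actions at one node $\mathsf I_k$ with $k\ge1$. If action $j_k$ remains, the minimal cost is unchanged. Otherwise it is at least $B^{-2L}/16$.

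(c) Every string in $\{0,\dots,B-1\}^L$ is the digit string of some $t$ with $\tau_L=\frac12$.

*Proof of Lemma 3.* (a) We show that the minimal cost from $D_k(u,v)$ is $B^{-2k}(\tau_k-u)(\tau_k-v)$. Equivalently, the costs of the three nodes are $B^{-2k}$ times $\tau_k^2$, $\tau_k(\tau_k-1)$ and $(\tau_k-1)^2$. This holds for $k=0$.

Assume it for $k$ and put $s=B\tau_k$, so that $\tau_{k+1}=\operatorname{dist}(s,2\mathbb Z)$. Up to the factor $B^{-2k-2}$, action $j$ costs $(s-j)^2$ at $\mathsf E_{k+1}$ or $\mathsf O_{k+1}$, and $(s-j)(s-j-1)$ at $\mathsf I_{k+1}$. The interval $[j_{k+1},j_{k+1}+1]$ contains $s$. Its even end is at distance $\tau_{k+1}$ from $s$, and its odd end is at distance $1-\tau_{k+1}$. These two ends and the action $j_{k+1}$ attain the three minima, which completes the induction.

(b) The first claim holds because $j_k$ is an optimal action. Suppose it is deleted, and let $s=B\tau_{k-1}$. Every remaining action has $s\notin(j,j+1)$, so $(s-j)(s-j-1)\ge\operatorname{dist}(s,\mathbb Z)^2$. All three nodes at level $k$ then cost at least
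$$\operatorname{dist}(t,B^{-k}\mathbb Z)^2\ge\operatorname{dist}(t,B^{-L}\mathbb Z)^2=B^{-2L}\big(\tfrac12-|\tau_L-\tfrac12|\big)^2.$$
Every path visits level $k$, so this bounds the total cost from below. So does the value in (a). The larger of the two bounds is at least $B^{-2L}/16$.

(c) Start from $\tau_L=\frac12$. For $k=L,\dots,1$, choose $\tau_{k-1}\in(j_k/B,(j_k+1)/B)$ with $\operatorname{dist}(B\tau_{k-1},2\mathbb Z)=\tau_k$. Take $t=\tau_0$. ∎

Taking $t=X$ in (7) shows that every policy has $Z\ge X^2$. For each of the $B^L$ *centers* $t=(i+\frac12)B^{-L}$, part (a) then gives a policy with $X=t$ and $Z=t^2$.

We now attach rewards. For $0\le x\le1$ and $0\le z\le\frac34$, let $\nu(x,z)$ give the rewards $0,1,3$ the probabilities
$$\frac{1+z}3,\qquad\frac{1-x/4-z}2,\qquad\frac{1+3x/4+z}6.$$
Its mean is $1+x/4$ and its second moment is $2+x+z$.

Add one step before level $L$, so that absorption takes $L+1$ steps. Put $\gamma=\alpha^{L+1}/4$ and fix $\sigma\in[0,\frac12]$. Nonabsorbing nodes pay a reward drawn from $\nu(0,\sigma)$. An absorbing node with mark $(x,z)$ pays one drawn from $\nu(x,\sigma+\gamma z/2)$. The absorbing nodes have total discounted weight $4\gamma$, so
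$$\eta=1+\gamma X,\qquad \zeta-\eta^2=\sigma+2\gamma^2(Z-X^2).\tag{8}$$
Storing the drawn reward in the state gives an MDP with deterministic rewards and three states per node. A policy that reads the stored reward acts as a randomized policy on the nodes, so the cost bounds of Lemma 3 still apply.

### 4.2 Comparison with SRPI

**Theorem 5 (Exponential separation).** For every $L\ge2$ there is a discounted MDP with $O(L)$ states, at most two actions per state and rewards in $\{0,1,3\}$, on which SRPI and SRPI+ use at least $2^{L-2}$ solves. On the same MDP, the algorithm of Theorem 4 uses $O(1)$ solves.

*Proof of Theorem 5.* Take $B=2$ and $\alpha=1-1/(2L+2)$, so that $\frac18\le\gamma\le\frac14$. Let $\sigma=(1-\alpha+\frac1{32})/\alpha$.

Change the reward of the initial node to the constant $1$. This node can *enter* the folding process, or *leave* for an absorbing node whose rewards are Bernoulli with mean $1-1/(2\alpha)$.

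Leaving makes $Q$ uniform on $\{0,1\}$, so $\eta=\frac12$ and $\zeta=\eta^2$. For entering policies, the changed reward subtracts $(1-\alpha)(1+\sigma)$ from the second expression in (8). Hence
$$\eta=1+\gamma X\le\tfrac54,\qquad\zeta-\eta^2=\tfrac1{32}+2\gamma^2(Z-X^2),$$
and $\psi^{-2}\ge1.02$. Thus $\psi^*=1$, $K=2$, and the MDP has gap $1/200$. Theorem 4 gives $O(1)$ solves.

SRPI and SRPI+ certify optimality in a final outer iteration with parameter $\kappa=1+\psi^{*2}=2$. There, a solve at pseudo mean $y$ maximizes $\mathbb E[Q^2-2(Q-y)^2]$. Equivalently, it minimizes
$$(\zeta-\eta^2)+2(\eta-y)^2.$$
The interval with center $y$ and radius $|y-\eta|$ is then deleted, and the iteration continues until $[0,3]$ is exhausted. At this $\kappa$, the extra rule of SRPI+ deletes at most the point $0$.

Mark the $2^{L-1}$ points $w=1+\gamma t$ for which $t>\frac12$ is a center. If the returned policy enters, comparison with the policies of the centers gives $|\eta-y|\le|w-y|$ for every marked $w$. So at most two marked points are deleted.

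If the returned policy leaves, compare it with the policy of the smallest center, whose mean $w_0$ lies in $[1,1+\gamma/4]$. This gives
$$2(w_0-\tfrac12)(2y-\tfrac12-w_0)\le\tfrac1{32}.$$
The deleted interval ends at $\max\{\frac12,2y-\frac12\}\le w_0+\frac1{32}\le1+\gamma/2$, so it contains no marked point. At least $2^{L-2}$ solves are therefore needed. ∎

### 4.3 Algorithms with direct access to the model

The Strong Exponential Time Hypothesis (SETH) states that for every $\delta>0$ there is a $k$ such that $k$-SAT on $v$ variables has no $O(2^{(1-\delta)v})$-time algorithm (Impagliazzo and Paturi 2001).

**Theorem 6 (Optimal exponent).** Assume SETH, and fix a rational $\alpha\in(0,1)$ and $\delta\in(0,\frac12)$. No algorithm finds an $\epsilon$-optimal policy in time $\operatorname{poly}(\text{input length})\cdot\epsilon^{-1/2+\delta}$, even for discount factor $\alpha$ and rewards in $\{0,1,3\}$. The same holds in the average setting.

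*Proof of Theorem 6.* Take a CNF formula of fixed width with $v$ variables and $M=\operatorname{poly}(v)$ nonempty clauses. Pad it to $L^2$ variables, where $L=\lceil\sqrt v\rceil$, and split them into $L$ blocks of size $L$. With $B=2^L$, a digit encodes an assignment to one block.

Start at a uniformly random clause node. Its actions choose a block $k$ that meets the clause. Each action enters a separate copy of the folding process, in which $\mathsf I_k$ keeps only the block assignments that satisfy the clause. Use the rewards of (8) with $\sigma=0$. The MDP has input length $2^{O(L)}$, and every policy has $Z\ge X^2$.

If the formula is satisfiable, Lemma 3 gives a $t$ with minimal cost zero. By (7) and (8), $\psi^*=1$.

If it is unsatisfiable, the digits of every $t$ violate some clause. By Lemma 3(b), the minimal cost is at least $B^{-2L}/(16M)$ for all $t$. Taking $t=X$ in (7) and using $\eta^2<2$ in (8), every policy satisfies
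$$\psi^{-2}\ge1+\xi,\qquad \xi=\frac{\gamma^2B^{-2L}}{16M}=2^{-2v-O(\sqrt v)}.$$

Evaluating an $\epsilon$-optimal policy with $\epsilon=\xi/10$ therefore decides satisfiability. The assumed algorithm would do so in time $2^{(1-2\delta)v+O(\sqrt v)}$, contradicting SETH.

For the average setting, mix the initial distribution with the uniform distribution on states, with weight $c\xi$ on the latter, and pass to the restarted MDP. All transition probabilities become positive. Since rewards are bounded and all means in (8) are at least one, each $\psi^{-2}$ changes by $O(c\xi)$. For a small constant $c>0$, the two cases remain separated. ∎

## 5. Summary and outlook

Sharpe ratio optimization to relative error $\epsilon$ takes $(1+o(1))\,C(K,\psi^*)/\sqrt{2\epsilon}$ standard MDP solves in the worst case. The constant comes from the logarithmic length of the set that can contain an optimal target. The same localization gives an exact algorithm with optimal dependence on the gap.

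Three questions remain. The sharp constant is proved for average MDPs and for discount factors near one, and it may be smaller at a fixed discount factor. The second-order term in Theorem 2 has not been optimized. Finally, all comparisons here are analytical, so the performance of target scanning on typical instances is still to be measured.
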